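\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mean}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Product skewing on the hypertorus:\\ a computational threshold at the Cosine model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric density on the $d$-dimensional torus can be skewed in all coordinates at once by multiplying it by one skewing factor per angle. This product construction has been set aside because it has an unknown normalizing constant and no evident simulation algorithm. We study both obstacles for multivariate von Mises bases. Suppose that each cosine--cosine interaction is at least the absolute value of the matching sine--sine interaction, and that each skewness parameter is bounded in absolute value by a fixed multiple of the matching concentration. We show that the normalizing constant of product sine-skewing can then be approximated in randomized time polynomial in the dimension, the magnitude of the parameters and the inverse accuracy. The same holds for approximate sampling if the skewness parameters are also bounded away from $\pm1$. The dependence graph, the strength of dependence and the signs of the skewness parameters are arbitrary. The condition on the interactions is sharp: at every smaller non-negative ratio of the two interactions, both tasks are NP-hard. The threshold is the attractive Cosine model, with both signs of association allowed. For that model, product arctan-skewing is already NP-hard once its skewness parameters may reach a large enough constant.
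\end{abstract}

\noindent\textbf{Keywords:} Directional statistics; Normalizing constant; Random variate generation; Skewness; Toroidal data; XY model.

\section{Introduction}\label{sec: intro}

A flexible family of distributions is useful only if its likelihood can be evaluated and its members can be simulated. Symmetry modulation, which goes back to the skew-normal distribution of \cite{Azz85}, owes much of its success to these two points. It multiplies a symmetric density by one plus an odd function. The normalizing constant is unchanged, and a skewed observation is obtained by reflecting a symmetric one at random. Circular versions were developed in \cite{UJ09,AP11}.

On the hypertorus $\T_d=[-\pi,\pi)^d$, where the dihedral angles of proteins take their values, two such mechanisms are available. The sine-skewing of \cite{AL22} multiplies a symmetric density $f_0$ by $1+\sum_j\lambda_j\sin\theta_j$, subject to $\sum_j|\lambda_j|\le1$. The arctan-skewing of Ley and Loizidou \cite{LL26} removes the constraint by averaging $d$ bounded odd functions. In both cases the coordinates share a fixed amount of asymmetry, and no symmetry modulation can avoid this. A modulated density never exceeds $2f_0$, so its Kullback--Leibler divergence from $f_0$ is at most $\log2$ in every dimension. For $d$ independent and equally skewed angles, that divergence grows linearly in $d$.

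The obvious remedy is to use one factor per angle,
\begin{equation}\label{eq: product}
f(\thetab;\lambdab)=\frac{1}{C(\lambdab)}\,f_0(\thetab)\prod_{j=1}^d(1+\lambda_j\sin\theta_j),\qquad \lambdab\in[-1,1]^d .
\end{equation}
This product is mentioned in \cite{ALL25,SLL26} in connection with its score at symmetry. Ley and Loizidou \cite[Section 2.3]{LL26} report that it has often been debated informally. They examine its arctan analogue and decide against it for two reasons: the constant $C(\lambdab)$ must be computed, and simulation by reflection is lost. These objections are serious in high dimension, where quadrature and acceptance-rejection from $f_0$ have exponential cost. Whether they can be overcome was left open.

In the present paper we answer this question for the multivariate von Mises bases that interpolate between the Sine and Cosine models \cite{SHD02,MTS07,MHTS08}. Let $\rho\ge0$ be the ratio of the cosine--cosine interactions to the absolute sine--sine interactions. Assume that the concentrations are bounded away from $0$ and the $|\lambda_j|$ away from $1$. If $\rho\ge1$, we show that \eqref{eq: product} can be approximately normalized and sampled in polynomial time, on every dependence graph and for every pattern of signs of $\lambdab$. If $\rho<1$, both tasks are NP-hard. The choice of skewing factor matters too: with large but bounded skewness parameters, product arctan-skewing is NP-hard at $\rho=1$.

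The closest earlier work comes from statistical physics, where the attractive Cosine model is called the XY ferromagnet. Bravyi and Gosset \cite{BG17} approximated the partition functions of quantum ferromagnets of XY type by reducing them to sums over matchings. Miao \cite[Section A]{Miao26} gives polynomial-time counting and sampling for the classical XY model at every fixed temperature. We claim no novelty for the unskewed case. The difficulty caused by skewing is that the Fourier coefficients of the density become complex, so that the matching sums have cancellations. We know of no earlier polynomial-time algorithm on general graphs for \eqref{eq: product}, or for an XY model whose external fields point in different directions of the plane. Lee--Yang theorems give zero-free regions for such fields \cite{Dun79,LS81}, but Barvinok's interpolation method \cite{Bar16} by itself typically turns such a region into a quasi-polynomial algorithm. Moreover, the sine factors lie exactly on the boundary of the classical region. Our two main new ingredients are a zero-free region that crosses this boundary, and a mixture representation that moves the model into the interior, where it can be sampled.

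Section~\ref{sec: model} presents the model and the algorithms, and Section~\ref{sec: limits} the hardness results. We close with some comments in Section~\ref{sec: final}. All proofs are collected in Section~\ref{sec: technical}.

\section{The product-skewed model and its main properties}\label{sec: model}

\subsection{The model}

Location plays no role in our questions, so we set it to zero. The symmetric densities we consider are
\begin{equation}\label{eq: base}
f_0(\thetab)\propto\exp\Big\{\sum_{j=1}^d\kappa_j\cos\theta_j+\sum_{j<k}\big(a_{jk}\cos\theta_j\cos\theta_k+b_{jk}\sin\theta_j\sin\theta_k\big)\Big\},\qquad \kappa_j\ge0,
\end{equation}
the $d$-variate form of the family of \cite{Riv88}. We call $f_0$ \emph{cosine-dominant} if $a_{jk}\ge|b_{jk}|$ for all $j<k$. Equivalently, both coefficients on the right of
\begin{equation}\label{eq: split}
a\cos\theta\cos\theta'+b\sin\theta\sin\theta'=\tfrac{a+b}{2}\cos(\theta-\theta')+\tfrac{a-b}{2}\cos(\theta+\theta')
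\end{equation}
are non-negative. For $\rho\ge0$, let $\B_\rho$ be the class of bases with $a_{jk}=\rho|b_{jk}|$ for all $j<k$. Then $\B_0$ is the multivariate Sine model. The class $\B_1$ is the \emph{attractive Cosine model}, with interactions $|b_{jk}|\cos(\theta_j-\theta_k)$ for positive association and $|b_{jk}|\cos(\theta_j+\theta_k)$ for negative association. Cosine models with negative coefficients are not cosine-dominant.

Cosine-dominance is not a weak dependence condition, since it is preserved when the interactions are scaled up. Every symmetric diagonally dominant matrix with non-negative diagonal is the Hessian of $-\log f_0$ at the origin for some $f_0\in\B_1$.

Parameters are given as rational numbers. The \emph{size} $N$ of a model is the sum of $d$, the absolute values of its parameters and their number of digits. Given $\eps\in(0,1/2)$, an algorithm \emph{normalizes} the model if, with probability at least $3/4$, it returns the normalizing constant within a factor $e^{\eps}$. It \emph{samples} the model if the law of its output is within total variation distance $\eps$ of the target. ``Polynomial'' means polynomial in $N$ and $1/\eps$. Real numbers, including the output of a sampler, are carried to polynomially many digits, and we do not track rounding errors.

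\subsection{Normalizing constant}

\begin{theorem}\label{thm: constant}
Let $0<\delta\le1$. Suppose that $f_0$ is cosine-dominant and that
\[
|\lambda_j|\le\min\{1,\kappa_j/\delta\},\qquad j=1,\dots,d .
\]
Then the product sine-skewed density \eqref{eq: product} can be normalized in time $(N/(\delta\eps))^{O(1/\delta)}$, where the implied constant is absolute.
\end{theorem}

In particular, if all concentrations are at least $1$, one polynomial bound covers the whole cube $\lambdab\in[-1,1]^d$. The proof also approximates the constant omitted from \eqref{eq: base}. The log-likelihood of $n$ observations can therefore be evaluated within $\eps$ by running the algorithm with accuracy $\eps/n$.

The idea is to write each skewing factor as $1+|\lambda_j|\cos(\theta_j\mp\zeta\pi/2)$ with $\zeta=1$, and to let $\zeta$ become complex. For imaginary $\zeta$ the integral is, after discretization, a sum of positive weights over the matchings of a graph. Such sums can be estimated by Monte Carlo \cite{JS89}. The theorem of Heilmann and Lieb \cite{HL72} excludes zeros in the disc $|\zeta|<1$, which just fails to contain the point we need. We show that the concentrations enlarge the radius to $1+\delta/1000$. The estimates of the logarithm can then be extrapolated to $\zeta=1$. This last step follows the approach of \cite{Bar16}; extrapolation of approximate values across a zero-free region is also used by Yin and Zhang \cite{YZ26}.

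\subsection{Random variate generation}

Theorem~\ref{thm: constant} does not directly give a sampler. Conditioning on an angle exposes its neighbours to a field in an arbitrary direction, and the conditional model leaves the tractable class. We condition on auxiliary variables instead.

\begin{theorem}\label{thm: sampling}
Let $0<\delta\le1$. Suppose that $f_0$ is cosine-dominant and that
\[
|\lambda_j|\le\min\{1-\delta,\kappa_j/\delta\},\qquad j=1,\dots,d .
\]
Then the product sine-skewed density \eqref{eq: product} can be sampled in time $(N/(\delta\eps))^{O(1/\delta^2)}$, where the implied constant is absolute.
\end{theorem}

The algorithm has three steps.
\begin{enumerate}
\item[Step 1.] Write the density as a mixture of products of linear and bilinear forms in the unit vectors of the half-angles $\theta_j/2$, and draw one component.
\item[Step 2.] Draw a pairing of the factors that meet at each coordinate, and then a two-colouring of the pairs. Given the colours, the variables $(1+\sin\theta_j)/2$ are independent and Beta distributed.
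\item[Step 3.] Given the sines, draw the signs of the cosines from a ferromagnetic Ising model.
\end{enumerate}
Step 2 uses a half-angle version of the loop expansions of rotator models \cite{BFS82,LT21}. Its useful feature is that revealing a pair leaves a model of the same tractable kind.

\subsection{Modes in a semicircle and skewness of one sign}

The same method handles von Mises and cardioid factors with different modes, provided that the modes lie well inside a semicircle.

\begin{theorem}\label{thm: semicircle}
Let $0<\delta\le1$ and let $f_0$ be cosine-dominant. Suppose that $p_j\ge0$, $0\le\lambda_j\le1$ and $|\alpha_j|,|\alpha_j'|\le\pi/2-\delta$ for all $j$. Then the density proportional to
\[
f_0(\thetab)\prod_{j=1}^d e^{p_j\cos(\theta_j-\alpha_j)}\big(1+\lambda_j\cos(\theta_j-\alpha_j')\big)
\]
can be normalized and sampled in time $(N/(\delta\eps))^{O(1/\delta)}$.
\end{theorem}

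This covers the XY ferromagnet with external fields in any fixed sector of opening less than $\pi$. It also removes the restrictions of Theorems~\ref{thm: constant} and~\ref{thm: sampling} in one important case. If $a_{jk}=b_{jk}$, the interactions are invariant under a common rotation of all angles. A rotation by $\pi/4$ moves the modes of $e^{\kappa_j\cos\theta_j}$ and of $1+\lambda_j\sin\theta_j$, $\lambda_j\ge0$, to $-\pi/4$ and $\pi/4$. Hence Theorem~\ref{thm: semicircle} applies with $\delta=\pi/4$.

\begin{corollary}
If $a_{jk}=b_{jk}\ge0$ for all $j<k$, then \eqref{eq: product} can be normalized and sampled in polynomial time, uniformly over all $\kappa_j\ge0$ and all $\lambdab\in[0,1]^d$.
\end{corollary}

\section{Limits of tractability}\label{sec: limits}

\subsection{The threshold}

We now show that cosine-dominance cannot be relaxed by any constant factor. As usual, \#BIS denotes the problem of counting the independent sets of a bipartite graph, a standard benchmark for the hardness of approximate counting \cite{DGGJ04}.

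\begin{theorem}\label{thm: hard}
Fix rational numbers $\rho\in[0,1)$, $\kappa\ge0$ and $\lambda\in(0,1)$. Consider the densities \eqref{eq: product} with $f_0\in\B_\rho$, $\kappa_j=\kappa$ and $\lambda_j\in\{-\lambda,0,\lambda\}$ for all $j$.
\begin{enumerate}
\item[(i)] Unless $\mathrm{NP}=\mathrm{RP}$, they can be neither normalized nor sampled in polynomial time.
\item[(ii)] If those with all $b_{jk}\ge0$ can be normalized or sampled in polynomial time, then \#BIS has a fully polynomial randomized approximation scheme.
\end{enumerate}
\end{theorem}

In part (i) the difficulty is already present in the base. In part (ii) the reduction relies on skewness parameters of opposite signs. They act as the mixed local fields that make the ferromagnetic Ising model hard in the work of Goldberg and Jerrum \cite{GJ07}. Theorems~\ref{thm: constant} and~\ref{thm: sampling} show that this source of hardness disappears at $\rho=1$. Taking $\delta=\min\{\kappa,1-\lambda\}$ there gives the following dichotomy.

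\begin{corollary}
Fix rational numbers $\rho\ge0$, $\kappa>0$ and $\lambda\in(0,1)$, and assume $\mathrm{NP}\ne\mathrm{RP}$. The product sine-skewed densities with $f_0\in\B_\rho$, $\kappa_j\ge\kappa$ and $|\lambda_j|\le\lambda$ can be normalized in polynomial time if and only if $\rho\ge1$. The same holds for sampling.
\end{corollary}

The value $\rho=1$ is familiar from the study of Fisher Information singularities \cite{SLL26}. At $\lambdab=\boldsymbol0$, the location and skewness scores are linearly dependent if and only if $\sum_jv_j\partial_j\log f_0$ is a combination of the $\sin\theta_j$ for some $\boldsymbol v\ne\boldsymbol0$. By \eqref{eq: split}, this means that $(a_{jk}+b_{jk})(v_j-v_k)=(a_{jk}-b_{jk})(v_j+v_k)=0$ for all $j<k$. For $f_0\in\B_\rho$ with $d\ge2$, all $b_{jk}\ge0$ and a connected dependence graph, this happens exactly when $\rho=1$. The computational threshold thus sits at the one ratio for which sine-skewing is singular.

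\subsection{Product arctan-skewing}

The product model considered in \cite{LL26} replaces $1+\lambda_j\sin\theta_j$ in \eqref{eq: product} by $W_{\lambda_j}(\theta_j)$, where
\[
W_\lambda(\theta)=1+\frac2\pi\arctan\Big(\frac{\lambda\sin\theta}{1+\sin^2\theta}\Big),\qquad\lambda\in\mathbb R .
\]
One might expect the two products to behave alike. They do not.

\begin{theorem}\label{thm: arctan}
For every rational $\kappa>0$ there are an integer $\Lambda$ and a constant $c>0$ with the following property. Consider the product arctan-skewed densities with $f_0\in\B_1$, $\kappa_j=\kappa$ and $\lambda_j\in\{-\Lambda,0,1\}$ for all $j$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates their normalizing constant within a factor $e^{cd}$, and none samples them within total variation distance $1/4$.
\end{theorem}

The reason is the heavy tail of the arctan function. For large $\Lambda$, the logarithm of $W_{-\Lambda}$ resembles a step. An angle that is pulled across the step has two competing positions, and these can encode a binary choice.

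\section{Discussion}\label{sec: final}

We have shown that the two objections to product skewing can be overcome for sine factors and cosine-dominant bases, when skewness is bounded relative to concentration and, for sampling, bounded away from $\pm1$. This gives tractable models of arbitrary dimension in which strongly dependent angles each carry their own skewness parameter. For the Sine model, and for arctan factors, the objections of \cite{LL26} correspond to NP-hard problems. These hardness results concern the worst case and do not rule out efficient methods for particular graphs or parameter values.

Our polynomials have high degree, and the algorithms are not meant for use as they stand. It would be valuable to find a simple Markov chain with comparable guarantees. We also do not know whether the exponent can be made independent of $\delta$. In particular, the case of zero concentrations with skewness of both signs is not covered.

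\section{Technical details}\label{sec: technical}

We use the following published results.
\begin{enumerate}
\item[(F1)] In a graph with non-negative edge weights at most $P$, the total weight of all matchings can be approximated within a factor $e^\eps$ in randomized time polynomial in the input length, $P$ and $1/\eps$ \cite[Section 4]{JS89}.
\item[(F2)] An Ising model with non-negative couplings and non-negative fields can be normalized \cite{JS93} and sampled \cite{RW99} in polynomial time. (Fields are reduced to couplings by adding one spin.)
\item[(F3)] For some absolute constant $c_0>0$, approximating the size of the maximum cut of a multigraph within a factor $1+c_0$ is NP-hard \cite{Has01}.
\end{enumerate}
Taking medians makes the failure probability of a randomized estimate exponentially small. We may therefore assume that polynomially many estimates all succeed.

\subsection{Matchings and a zero-free region}

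Put $\theta_j=2\psi_j$ and $w_j=e^{i\psi_j}$, and let $\mean{\cdot}$ be the uniform average over $(\psi_1,\dots,\psi_d)\in\T_d$. For a function of $\thetab$, this equals its uniform average over $\thetab$. We refer to the coordinates $j$ as sites.

A \emph{link} is a function $\sum_{\sigma,\sigma'=\pm1}A_{\sigma\sigma'}w_j^\sigma w_k^{\sigma'}$ with four positive coefficients, where $j=k$ is allowed. It has one \emph{port} at $j$ and one at $k$. A \emph{terminal} of weight $x\in\mathbb C$ is one of the functions $w_j+x\bar w_j$ and $\bar w_j+xw_j$. It has one port at $j$. A \emph{network} is a product $\Pi$ of links and terminals with an even number $D_j$ of ports at each site. We write $H=\sum_jD_j$.

For a graph with edge weights $c_{uv}$ and vertex weights $x_v$, the \emph{matching sum} $\M$ is the sum over all matchings of the product of the weights of their edges and of their uncovered vertices.

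\begin{lemma}\label{lem: matching}
\textup{(i)} Up to an explicit positive constant, $\mean\Pi$ is the matching sum of a graph in which each terminal weight is the weight of its own vertex. All other weights are non-negative and, like the constant, do not depend on the terminal weights.

\textup{(ii)} Suppose that the terminal weights are positive, and that any two coefficients of the same factor have ratio at most $P$. Then $\mean\Pi$ can be approximated within a factor $e^\eps$ in randomized time polynomial in $H$, $P$ and $1/\eps$.
\end{lemma}

\begin{proof}
(i) A term in the expansion of $\Pi$ is a choice of a sign for each port. The average retains the \emph{balanced} choices, which have $D_j/2$ plus signs at each site. Take one vertex per port. For each site, add $D_j/2$ \emph{core} vertices of weight $0$, joined to all ports of that site by edges of weight $1$. Give a port the sign $+$ if it is matched to a core vertex. Only balanced choices then contribute, each in $\prod_j(D_j/2)!$ ways. It remains to reproduce the coefficients of each factor.

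For $w_j+x\bar w_j$, give the port weight $x$. For $\bar w_j+xw_j$, give the port weight $0$ and join it by an edge of weight $1$ to a new vertex of weight $x$. For a link, scale so that $(A_{++},A_{-+},A_{+-},A_{--})=(1,p,q,r)$. If $r\ge pq$, give the ports weights $p$ and $q$, and join them by an edge of weight $r-pq$. If $r<pq$, put $u=\sqrt{1-r/(pq)}$. Give the ports weights $p(1-u)$ and $q(1-u)$, and join them to a new vertex of weight $1$ by edges of weights $pu$ and $qu$. The four sign choices then have total weights $1$, $p$, $q$ and $pq(1-u^2)=r$.

(ii) After rescaling, all terminals have the first form, so only core vertices have weight $0$. Give these the weight $\xi=\eps/(2PH)$. A sign choice with $r_j\ge0$ plus signs missing at site $j$ now receives the factor $\prod_j(D_j/2)!\,\xi^{r_j}/r_j!$. It arises from a balanced choice by changing $\sum_jr_j$ signs, and each change multiplies the coefficient by at most $P$. The matching sum therefore grows by a factor at most $(1+\xi P)^H\le e^{\eps/2}$. Since $1-u\ge r/(2pq)$, all vertex weights are now at least inverse polynomial. Dividing each edge weight by the weights of its endpoints reduces the problem to (F1).
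\end{proof}

The next lemma is the key to Theorem~\ref{thm: constant}. Its proof adapts the vertex-deletion induction of \cite{HL72}. The differential operators were suggested by the mixed characteristic polynomials of \cite{MSS15}.

\begin{lemma}\label{lem: sector}
Let $\gamma,L>0$ satisfy $\gamma(1+2L)<1$, and put $\Sigma=\{z\in\mathbb C:\Re z\ge\gamma|z|\}$. Consider a graph with non-negative edge weights and vertex weights in $\Sigma\setminus\{0\}$. Let $B_1,\dots,B_r$ be disjoint sets of vertices with positive real weights. If $0<|\nu_k|\le L$ and $\Re\nu_k\ge-\gamma|\nu_k|/2$ for all $k$, then
\[
\prod_{k=1}^r\Big(1+\nu_k\sum_{v\in B_k}x_v\frac{\partial}{\partial x_v}\Big)\M\ne0 .
\]
\end{lemma}

\begin{proof}
We first show that, for $\nu=\nu_k$ and every $m\in\Sigma$,
\begin{equation}\label{eq: scalar}
1+\nu m\ne0\qquad\text{and}\qquad 1+\frac{\nu}{1+\nu m}\in\Sigma\setminus\{0\}.
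\end{equation}
Put $a=1/\nu$ and $u=a+m$. Then $|a|\ge1/L$ and
\[
\Re u\ge\gamma|m|-\gamma|a|/2\ge\gamma(|a|/2-|u|),
\]
so $u\ne0$. With $y=1/|u|$ we obtain
\[
\Re(1+1/u)-\gamma|1+1/u|\ge1-\gamma+\gamma\big(|a|y^2/2-2y\big)\ge1-\gamma-2\gamma L>0 .
\]
Since $1/u=\nu/(1+\nu m)$, this proves \eqref{eq: scalar}.

For each $k$, add a vertex $\star_k$ of weight $1$, joined to each $v\in B_k$ by an edge of weight $\nu_kx_v$. The quantity in the lemma is the matching sum of the enlarged graph. Let $\M(U)$ be the matching sum of the subgraph induced by $U$. We prove by induction on $|U|$ that $\M(U)\ne0$, and that $\M(U-v)/\M(U)\in\Sigma$ for every original vertex $v\in U$. The empty set has $\M=1$. If $\star_k\in U$, expansion at $\star_k$ gives
\begin{equation}\label{eq: star}
\frac{\M(U)}{\M(U-\star_k)}=1+\nu_km,\qquad m=\sum_{v\in B_k\cap U}x_v\frac{\M(U-\star_k-v)}{\M(U-\star_k)}\in\Sigma,
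\end{equation}
because $\Sigma$ is a convex cone. This ratio is non-zero by \eqref{eq: scalar}. If $v\in U$ is an original vertex, expansion at $v$ gives
\[
\frac{\M(U)}{\M(U-v)}=\tilde x_v+\sum_{\substack{v'\in U-v\\ v'\text{ original}}}c_{vv'}\frac{\M(U-v-v')}{\M(U-v)} .
\]
Here $\tilde x_v=x_v$, unless $v\in B_k$ and $\star_k\in U$. In that case \eqref{eq: star}, applied to $U-v$, gives $\tilde x_v=x_v(1+\nu_k/(1+\nu_km'))$ with $m'\in\Sigma$. Either way $\tilde x_v\in\Sigma\setminus\{0\}$, and the sum lies in $\Sigma$. The ratio thus lies in $\Sigma\setminus\{0\}$, and so does its reciprocal.
\end{proof}

\subsection{The integration algorithm}

Sampling requires more general integrals than Theorem~\ref{thm: constant} does. Define
\[
\ell_{jk}^\tau=\cos\psi_j\cos\psi_k+\tau\sin\psi_j\sin\psi_k,\qquad g_j^t=\cos\psi_j+t\sin\psi_j .
\]
For $|\tau|<1$, the function $\ell^\tau_{jk}$ is a link with coefficients $(1-\tau\sigma\sigma')/4$. For $t=\tan(\alpha/2)$, the function $g_j^t$ is a constant multiple of the terminal $w_j+e^{i\alpha}\bar w_j$, and $(g_j^t)^2$ is a positive multiple of $1+\cos(\theta_j-\alpha)$. In the orthonormal coordinates $X_j=(\cos\psi_j+\sin\psi_j)/\sqrt2$ and $Y_j=(\cos\psi_j-\sin\psi_j)/\sqrt2$ we have
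\begin{equation}\label{eq: XY}
\ell_{jk}^\tau=\frac{1+\tau}2(X_jX_k+Y_jY_k)+\frac{1-\tau}2(X_jY_k+Y_jX_k),\qquad g_j^t=\frac{(1+t)X_j+(1-t)Y_j}{\sqrt2}.
\end{equation}
For even $D$,
\begin{equation}\label{eq: moments}
\mean{X_j^{k}Y_j^{D-k}}=\frac{(k-1)!!\,(D-k-1)!!}{D!!}\ \text{ if $k$ is even, and }0\text{ otherwise.}
\end{equation}

\begin{proposition}\label{prop: integral}
Let $0<\eta\le1$ and $Q\ge\max\{d,1/\eta\}$. Let $F$ be a product of at most $Q$ factors of the following types:
\begin{enumerate}
\item[(a)] $\ell^\tau_{jk}$ with $|\tau|\le1-1/Q$;
\item[(b)] $g_j^t$ with $|t|\le\tan(\pi/4-\eta/2)$;
\item[(c)] $\exp\{p\cos(\theta_j\pm\theta_k)\}$ with $0\le p\le Q$;
\item[(d)] $\exp\{p\cos(\theta_j-\alpha)\}$ or $1+\lambda\cos(\theta_j-\alpha)$, with $0\le p\le Q$, $0\le\lambda\le1$ and $|\alpha|\le\pi/2-\eta$;
\item[(e)] $e^{\kappa\cos\theta_j}(1+\lambda\sin\theta_j)$ with $|\lambda|\le1$ and $\eta|\lambda|\le\kappa\le Q$.
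\end{enumerate}
Suppose that the factors of types (a) and (b) have an even number of ports at each site, and that either $F\ge0$ or there are no other factors. Then $\mean F>0$, and $\mean F$ can be approximated within a factor $e^\eps$ in randomized time $(Q/\eps)^{O(1/\eta)}$.
\end{proposition}

\begin{proof}
Positivity is clear if $F\ge0$, and follows from \eqref{eq: XY} and \eqref{eq: moments} otherwise. In this proof, ``polynomial'' means bounded by an absolute power of $Q/\eps$.

\emph{Reduction to a network.} Set to zero every $\lambda$ and $p$ of absolute value below $\eps/(100Q)$. A factor (e) with $\lambda=0$ is treated as a factor (d). Define the pair of terminals
\[
K_j(x,\alpha)=(\bar w_j+xe^{-i\alpha}w_j)(w_j+xe^{i\alpha}\bar w_j)=1+x^2+2x\cos(\theta_j-\alpha).
\]
For $\lambda\ne0$, let $\beta\in(0,1]$ solve $|\lambda|=2\beta/(1+\beta^2)$, so that $|\lambda|/2\le\beta\le|\lambda|$. With a large integer $n$, make the replacements
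\begin{align*}
e^{p\cos(\theta_j-\alpha)}&\ \longrightarrow\ K_j(p/(2n),\alpha)^n,\\
1+\lambda\cos(\theta_j-\alpha)&\ \longrightarrow\ K_j(\beta,\alpha)/(1+\beta^2),\\
e^{\kappa\cos\theta_j}(1+\lambda\sin\theta_j)&\ \longrightarrow\ K_j(\kappa/(2n),0)^{n-1}K_j(\beta,\operatorname{sgn}(\lambda)\pi/2)/(1+\beta^2),\\
e^{p\cos(\theta_j\pm\theta_k)}&\ \longrightarrow\ (E\bar E)^n,
\end{align*}
where
\[
E=w_j^{-1}w_k^{\mp1}+\frac p{2n}w_jw_k^{\pm1}+\frac1{n^2}\sum_{\sigma,\sigma'}w_j^\sigma w_k^{\sigma'} .
\]
Both $E$ and $\bar E$ are links. Each replacement has relative error $O(Q^2/n)$, uniformly in $\thetab$. When replacements are made we have $F\ge0$, so a polynomial $n$ changes $\mean F$ by a factor at most $e^{\eps/2}$ in total. It remains to approximate $|\mean\Pi|$ for the resulting network $\Pi$, which has polynomially many ports.

Every terminal weight of $\Pi$ has the form $xe^{\pm i\alpha}$ with $x>0$ and $|\alpha|\le\pi/2$. Replace it by $xe^{\pm i\zeta\alpha}$, and call the resulting average $Z(\zeta)$. This is an entire function with $Z(1)=\mean\Pi$. It is positive on the imaginary axis, and Lemma~\ref{lem: matching}(ii) applies to $Z(iy)$, $0\le y\le1$, with a polynomial $P$.

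\emph{Absence of zeros.} We claim that $Z(\zeta)\ne0$ for $|\zeta|<R=1+\eta/1000$. Take $\gamma=\eta/100$ and $L=48/\eta$ in Lemma~\ref{lem: sector}. A terminal weight coming from (b) or (d) has argument at most $R(\pi/2-\eta)\le\pi/2-\eta/2$ in absolute value, so it lies in $\Sigma\setminus\{0\}$.

A factor (e) gives two blocks of $n$ terminals, one for each form of terminal. In a block, $n-1$ weights equal $x=\kappa/(2n)$, and the last is $\omega=\beta e^{\pm i\zeta\pi/2}$. For any $z$,
\[
(1+xz)^{n-1}(1+\omega z)=\Big(1+\nu\sum_{v=1}^nx_v\frac\partial{\partial x_v}\Big)\prod_{v=1}^n(1+x_vz)\Big|_{x_1=\dots=x_n=x},\qquad \nu=\frac{2\omega}\kappa-\frac1n .
\]
Taking $z=w_j^{\pm2}$ and using Lemma~\ref{lem: matching}(i), we see that $Z(\zeta)$ has the form in Lemma~\ref{lem: sector}, up to a constant. The number $\nu_0=2\omega/\kappa$ satisfies
\[
e^{-\pi}\frac{\eps}{100Q^2}\le|\nu_0|\le\frac{2e^\pi}\eta<\frac{47}\eta,\qquad \Re\nu_0\ge-\frac\pi2(R-1)|\nu_0|\ge-\frac\gamma4|\nu_0| .
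\]
We may choose the polynomial $n$ so that $1/n\le\gamma|\nu_0|/8$. Then $0<|\nu|\le L$ and $\Re\nu\ge-\gamma|\nu|/2$. If the zero vertex weights are raised to $\xi>0$, Lemma~\ref{lem: sector} shows that there are no zeros in $|\zeta|<R$. Let $\xi\to0$. Since $Z(0)>0$, Hurwitz's theorem proves the claim.

\emph{Extrapolation.} Write $\log Z(iy)=\sum_{k\ge0}h_ky^k$ for $|y|<R$, with the branch that is real for real $y$. Termwise comparison gives $|Z(\zeta)|\le e^{\pi H}Z(0)$ in this disc. The Borel--Carath\'eodory coefficient bound then gives $|h_k|\le BR^{-k}$ for $k\ge1$, where $B=2\pi H$.

Let $r=1/250$ and let $m$ be a positive integer. Estimate $\log Z(iy)$ within $r^{2m}$ at the nodes $y_l=rl/(2m)$, $l=0,\dots,2m$. Let $\sum_{k\le2m}\hat h_ky^k$ interpolate these estimates. At each node it differs from $\sum_{k\le2m}h_ky^k$ by at most $(B+1)r^{2m}$. In the variable $v=y/r$, the Lagrange polynomials are $\prod_{k\ne l}(2mv-k)/(l-k)$. The sum of the absolute values of all their coefficients is at most
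\[
\sum_{l=0}^{2m}\frac{(4m)^{2m}}{l!\,(2m-l)!}=\frac{(8m)^{2m}}{(2m)!}\le(4e)^{2m}\le121^m .
\]
Consequently $\sum_{k\le m}|\hat h_k-h_k|\le r^{-m}121^m(B+1)r^{2m}\le(B+1)2^{-m}$, and
\[
\Big|\log Z(1)-\sum_{k\le m}\hat h_k(-i)^k\Big|\le(B+1)2^{-m}+\frac{BR^{-m}}{R-1}.
\]
This is at most $\eps/2$ for some $m=O(\eta^{-1}\log(Q/\eps))$. The accuracy needed at the nodes is then $(Q/\eps)^{-O(1/\eta)}$, and Lemma~\ref{lem: matching}(ii) gives the stated running time.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm: constant}.}]
By \eqref{eq: split}, the unnormalized skewed density and the unnormalized base are non-negative products of factors (c) and (e), with $\eta=\delta$. The constant $C(\lambdab)$ is the ratio of their averages. Apply Proposition~\ref{prop: integral} to both.
\end{proof}

\subsection{The sampling algorithm}

Fix $\eta$. A \emph{monomial} is a product, possibly empty, of squares of factors of types (a) and (b). Recall that $1+\cos(\theta_j-\alpha)$ is a positive multiple of a monomial when $|\alpha|\le\pi/2-\eta$. The sine factor has its mode at $\pm\pi/2$, just outside this range. The next lemma uses the concentration to bring it inside.

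\begin{lemma}\label{lem: mixture}
Let $|\lambda|\le\min\{1-\delta,\kappa/\delta\}$ and $\eta=\delta^2/6$. Up to a uniform relative error $\xi$, the function $e^{\kappa\cos\theta}(1+\lambda\sin\theta)$ is an explicit non-negative combination of monomials. Their number and degrees are $O(1+\kappa+\log(1/\xi))$.
\end{lemma}

\begin{proof}
Put $y=1+\cos\theta$. If $\lambda=0$, the Taylor series of $e^{\kappa y}$ suffices. By reflection we may assume $\lambda>0$. Expanding the identity $e^{\kappa y}=e^{-\kappa}+(1+y)e^{-\kappa}\int_0^\kappa e^{t(1+y)}\,\mathrm dt$ gives
\[
e^{\kappa y}=(1+q_1y)+\sum_{m\ge2}q_my^{m-1}(1+y),\qquad q_m=\int_0^\kappa\frac{e^{t-\kappa}t^{m-1}}{(m-1)!}\,\mathrm dt\in\Big[0,\frac{\kappa^m}{m!}\Big].
\]
The series can be truncated after $O(1+\kappa+\log(1/\xi))$ terms. Since $q_1=1-e^{-\kappa}\ge\delta\lambda/2$, each term is a non-negative multiple of a power of $y$ times $1+u\cos\theta$, where $\delta\lambda/4\le u\le1/2$. It is thus enough to decompose $(1+u\cos\theta)(1+\lambda\sin\theta)$.

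Put $\varphi=\delta/4$ and $G=\cos\varphi+\sin\varphi\in[1,1+\delta/4]$. Direct multiplication gives
\begin{align*}
(1+u\cos\theta)(1+\lambda\sin\theta)={}&u\lambda\big(1+\cos(\theta-\varphi)\big)\big(1+\cos(\theta-\pi/2+\varphi)\big)\\
&+A_0+A_1\cos\theta+A_2\sin\theta,
\end{align*}
with $A_0=1-u\lambda(1+G^2)/2$, $A_1=u(1-\lambda G)$ and $A_2=\lambda(1-uG)$. The first term is a multiple of a monomial, because $\eta\le\varphi\le\pi/2-\eta$. Further, $A_1\ge3\delta u/4\ge3\delta^2\lambda/16$, $0<A_2\le\lambda$, and
\[
A_0-A_1-A_2=(1-u)(1-\lambda)+\tfrac12u\lambda(G-1)(3-G)\ge0 .
\]
The remaining terms therefore equal $(A_0-r)+r(1+\cos(\theta-\alpha))$, where $r=(A_1^2+A_2^2)^{1/2}\le A_0$ and $0\le\alpha\le\pi/2-\arctan(3\delta^2/16)\le\pi/2-\eta$.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorems~\ref{thm: sampling} and~\ref{thm: semicircle}.}]
Take $\eta=\delta^2/6$ for Theorem~\ref{thm: sampling} and $\eta=\delta$ for Theorem~\ref{thm: semicircle}. In both cases the unnormalized density is a product of factors (c), (d) and (e), and no factor (e) is needed for Theorem~\ref{thm: semicircle}. The normalization claim of that theorem follows from Proposition~\ref{prop: integral}.

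First replace each factor $\exp\{p\cos(\theta_j\mp\theta_k)\}$ by $\exp\{2p(\ell_{jk}^{\pm\tau})^2-p\}$. The two agree at $\tau=1$. Taking $1-\tau>0$ inverse polynomial thus changes the target by at most $\eps/10$ in total variation. The identity
\[
2(\ell_{jk}^\tau)^2=\frac{1+\tau^2}2+\frac{(1+\tau)^2}4\cos(\theta_j-\theta_k)+\frac{(1-\tau)^2}4\cos(\theta_j+\theta_k)+\frac{1-\tau^2}2(\cos\theta_j+\cos\theta_k)
\]
shows that the new factor is a constant times a product of factors (c) and (d).

\emph{Step 1.} Up to a uniform inverse polynomial relative error, every factor is now a non-negative combination of polynomially many monomials of polynomial degree. For the exponentials of $2p(\ell^\tau_{jk})^2$ and $p(1+\cos(\theta_j-\alpha))$, use the Taylor series. For a cardioid factor, write it as $(1-\lambda)+\lambda(1+\cos(\theta_j-\alpha))$. For a factor (e), use Lemma~\ref{lem: mixture}.

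Process the factors in turn. Replace the current one by one of its monomials, chosen with probability proportional to its coefficient times the average of the resulting product. All these products are non-negative, so Proposition~\ref{prop: integral} estimates the probabilities. They telescope up to the truncation errors. Hence we obtain a random monomial $\Pi$ such that the mixture of the densities proportional to $\Pi$ is close to the target.

\emph{Step 2.} We now draw the variables $X_j^2=(1+\sin\theta_j)/2$ from the density proportional to $\Pi$. Expand $\Pi$ by \eqref{eq: XY}. A term corresponds to a colouring $\chi$ of the ports by $X$ and $Y$, and has a positive coefficient $c(\chi)$. Let $k_j$ be the number of ports of colour $X$ at site $j$. Terms with an odd $k_j$ vanish when integrated against functions of $X_1^2,\dots,X_d^2$. By \eqref{eq: moments}, it suffices to draw $\chi$, with all $k_j$ even, with probability proportional to
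\begin{equation}\label{eq: colours}
c(\chi)\prod_j(k_j-1)!!\,(D_j-k_j-1)!!\,,
\end{equation}
and then to draw the $X_j^2$ independently from the $\mathrm{Beta}\big((k_j+1)/2,(D_j-k_j+1)/2\big)$ distributions.

The product in \eqref{eq: colours} counts the ways of pairing the ports at each site so that paired ports have the same colour. So \eqref{eq: colours} is a marginal of the law that gives weight $c(\chi)$ to every compatible pairing and colouring. We draw the pairing first, one pair at a time.

Pairing two ports and summing over their common colour contracts the corresponding forms. Contraction is invariant under orthogonal changes of coordinates, so it can be computed in the coordinates $(\cos\psi_j,\sin\psi_j)$. There a link is the matrix $\operatorname{diag}(1,\tau)$ and a factor $g^t$ is the vector $(1,t)$. Four cases occur:
\begin{itemize}
\item two different links $\ell^\tau$ and $\ell^{\tau'}$ give a link $\ell^{\tau\tau'}$ between their other ports;
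\item $\ell^\tau$ and $g^t$ give $g^{\tau t}$ at the other port of the link;
\item $g^t$ and $g^{t'}$ give the positive number $1+tt'$;
\item the two ports of one link $\ell^\tau_{jj}$ give the positive number $1+\tau$.
\end{itemize}
Thus any partial pairing leaves a positive multiple $\Pi'$ of a product of factors (a) and (b), with the same bounds on $\tau$ and $t$ and with even degrees $D_j'$. By \eqref{eq: moments}, the total weight of its completions is $\mean{\Pi'}\prod_jD_j'!!$. Proposition~\ref{prop: integral} therefore estimates the conditional law of the partner of the next port. When the pairing is complete, the factors form disjoint paths and cycles. The colours along each of them are drawn exactly by multiplying $2\times2$ transfer matrices.

\emph{Step 3.} Given the sines, write $\cos\theta_j=\sigma_jr_j$ with $r_j=|\cos\theta_j|$ and $\sigma_j=\pm1$. Under the original target, the signs follow an Ising model with couplings $a_{jk}r_jr_k\ge0$. Its fields are non-negative, because each one-site factor is non-decreasing in $\sigma_j$. Draw the signs by (F2).

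The algorithm makes polynomially many choices, each among polynomially many options. Inverse polynomial accuracy in every estimate and truncation therefore gives a total variation error of at most $\eps$. Proposition~\ref{prop: integral} is always used with $Q$ polynomial in $N/(\delta\eps)$, so the running time is $(N/(\delta\eps))^{O(1/\eta)}$.
\end{proof}

\subsection{Hardness}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm: hard}.}]
Put $h=\operatorname{artanh}\lambda$. For a finite set $V$, rational couplings $J_{uv}$ and integers $m_v$, define
\[
I(J,m)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big\{\sum_{u<v}J_{uv}\sigma_u\sigma_v+h\sum_vm_v\sigma_v\Big\}.
\]
We first simulate this Ising model. For each $v$ take a star of angles, with a centre and $|m_v|+1$ leaves. Give $|m_v|$ of the leaves the skewness $\operatorname{sgn}(m_v)\lambda$, and all other angles skewness $0$. Put $b=M$ on the edges of the stars, $b_{uv}=J_{uv}$ between centres, and $a=\rho|b|$ throughout.

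The density is proportional to $e^{-M\Delta}\Phi$, where $\Delta$ is the sum over the star edges of
\[
1-\rho\cos\theta\cos\theta'-\sin\theta\sin\theta'\ \ge\ \tfrac{1-\rho}2(\cos^2\theta+\cos^2\theta')+\tfrac12(\sin\theta-\sin\theta')^2,
\]
and $\Phi$ collects all other factors. The function $\log\Phi$ is bounded by $Q$ in absolute value and is $Q$-Lipschitz in the maximum norm, where $Q=O(d+\sum|J_{uv}|)$ does not depend on $M$. Let $\nu$ be the law proportional to $e^{-M\Delta}$, and let $\sigma_v$ be the sign of the sine of centre $v$. Reflecting single stars shows that $\sigma$ is uniform under $\nu$. On $\{\Delta\le\xi\}$, with $\xi$ small, all angles of star $v$ are within $O(\sqrt\xi)$ of $\sigma_v\pi/2$. Integrating over a box of side $1/(dM)$ around a zero of $\Delta$ gives
\[
\nu(\Delta>\xi)\le O(1)\,(2\pi dM)^de^{-M\xi}.
\]
Take $\xi$ a small multiple of $(\eps/Q)^2$, and then a polynomial $M$ that makes this probability at most $\eps e^{-2Q}2^{-|V|}$. For each $\sigma$, the $\nu$-integral of $\Phi$ over the corresponding event is then $2^{-|V|}(1+O(\eps))$ times the value of $\Phi$ at the angles $\sigma_v\pi/2$. Since $1\pm\lambda=\sqrt{1-\lambda^2}\,e^{\pm h}$, the signs of a sample follow the Ising model within $O(\eps)$. The same argument applies without the skewing factors, so
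\begin{equation}\label{eq: ising}
C(\lambdab)=(1+O(\eps))\,(1-\lambda^2)^{\sum_v|m_v|/2}\,\frac{I(J,m)}{I(J,0)} .
\end{equation}

(i) Given a simple graph $(V,E)$, put $J_{uv}=-|V|$ on its edges. With $m=0$, the maximum cuts carry all but a fraction $2^{|V|}e^{-2|V|}$ of the mass, so a sampler finds one. With all $m_v=\lceil(|V|^2+|V|)/h\rceil$, the sum $I(J,m)$ is within a factor $2$ of its explicit all-plus term. Then \eqref{eq: ising} determines $I(J,0)$ within a constant factor, and this determines the size of the maximum cut when $|V|$ is large.

(ii) We use the correspondence between mixed fields and bipartite independent sets from \cite{GJ07}. Let $(V,E)$ be bipartite with sides $V_1$ and $V_2$, and let $k$ be a positive integer. Put $J_{uv}=kh$ on the edges, rounded to sufficient accuracy. Put $m_u=-k\deg u$ on $V_1$ and $m_v=k\deg v$ on $V_2$. With $n_u=\one[\sigma_u=1]$ on $V_1$ and $n_v=\one[\sigma_v=-1]$ on $V_2$, the exponent equals $kh\sum_{uv\in E}(1-4n_un_v)$. For a polynomial $k$, the number of independent sets is thus $(1+O(\eps))e^{-kh|E|}I(J,m)$. Since (F2) approximates $I(J,0)$, an approximation of $C(\lambdab)$ approximates this number. A sampler produces almost uniform independent sets of any bipartite graph, which gives an approximation scheme by self-reducibility \cite{JVV86}.
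\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm: arctan}.}]
Put $U_\lambda(\theta)=\kappa\cos\theta+\log W_\lambda(\theta)$. Any maximizer of $U_1$ lies in $[0,\pi/2]$. There $U_1$ is a strictly concave function of $s=\sin\theta$, because $s/(1+s^2)$ is concave on $[0,1]$. Its derivative in $s$ is positive at $0$ and tends to $-\infty$ at $1$. So $U_1$ has a unique maximizer $\theta_0$, and $0<\theta_0<\pi/2$. Fix a rational $s_0\in(0,\sin\theta_0)$, and define
\begin{align*}
\chi(\theta,\theta')&=\one[(\sin\theta-s_0)(\sin\theta'-s_0)<0],\\
e(\vartheta,\theta,\theta')&=AU_1(\vartheta)+U_{-\Lambda}(\theta)+U_{-\Lambda}(\theta')+K\cos(\theta-\vartheta)+K\cos(\theta'-\vartheta)+J\cos(\theta+\theta').
\end{align*}
We claim that for every $\eta>0$ there are positive integers $A,K,J,\Lambda$ and real numbers $e_0$ and $\gamma>0$ such that
\begin{equation}\label{eq: gadget}
e\le e_0+\gamma(\chi+\eta)\ \text{ everywhere},\qquad e\ge e_0+\gamma(\chi-\eta)\ \text{ on }\{\theta_0\}\times\{0,\theta_0\}^2 .
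\end{equation}

To prove this, put $k_0=1/(1-\cos\theta_0)$, $k_1=1+\cos\theta_0$ and
\begin{align*}
u(\theta)&=k_0\big(\cos(\theta-\theta_0)-\cos\theta_0\big)-\one[\sin\theta>0],\\
v(\theta,\theta')&=k_1\cos(\theta-\theta_0)+k_1\cos(\theta'-\theta_0)+\cos(\theta+\theta').
\end{align*}
The function $u$ is upper semicontinuous and non-positive, and vanishes only at $0$ and $\theta_0$. Also $v(\theta_0,\theta_0)=v(0,0)$ and $v(0,\theta_0)=v(0,0)+\gamma_0$, where $\gamma_0=\cos\theta_0(1-\cos\theta_0)>0$. Hence the upper semicontinuous function
\[
g(\theta,\theta')=\big(u(\theta)+u(\theta')\big)/t+v(\theta,\theta')-v(0,0)-\gamma_0\chi(\theta,\theta')
\]
vanishes on $\{0,\theta_0\}^2$. By compactness, $\sup g<\eta\gamma_0$ for a small enough $t>0$, which we fix.

Next put $T=\log\Lambda$, $J=\lfloor tT\rfloor$, $K=\lfloor(k_0+tk_1)T\rfloor$, $\gamma=tT\gamma_0$ and $e_0=AU_1(\theta_0)+T(2k_0\cos\theta_0+t\,v(0,0))$. As $\Lambda\to\infty$, the function $U_{-\Lambda}/T$ tends to $-1$ locally uniformly on $\{\sin\theta>0\}$. It tends to $0$ elsewhere, and is bounded above by $o(1)$ everywhere. Therefore $g_\Lambda=(e(\theta_0,\cdot,\cdot)-e_0-\gamma\chi)/(tT)$, which does not depend on $A$, converges pointwise to $g$. It also satisfies $\limsup g_\Lambda(x_\Lambda)\le g(x)$ whenever $x_\Lambda\to x$. By compactness, for large $\Lambda$ both parts of \eqref{eq: gadget} hold at $\vartheta=\theta_0$ with room to spare. Finally let $A\to\infty$. Since $A(U_1(\vartheta)-U_1(\theta_0))$ is non-positive and tends to $-\infty$ locally uniformly away from $\theta_0$, compactness gives the upper bound for all $\vartheta$. This proves the claim.

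Now let $(V,E)$ be a multigraph without loops or isolated vertices, with maximum cut $\mathrm{mc}\ge|E|/2$. Take hub angles $\vartheta$ and $\theta_v$, $v\in V$, all of skewness $0$. Give them the interactions $MK\deg(v)\cos(\theta_v-\vartheta)$ for each vertex and $MJ\cos(\theta_u+\theta_v)$ for each edge. Attach $MA|E|$ leaves of skewness $1$ to $\vartheta$, and $M\deg v$ leaves of skewness $-\Lambda$ to $\theta_v$. Each leaf interacts with its hub through $B\cos(\theta_{\rm leaf}-\theta_{\rm hub})$. The base lies in $\B_1$.

Integrating out a leaf of skewness $\lambda$ gives $2\pi I_0(B)\exp\{U_\lambda(\theta_{\rm hub})+o(1)\}$, uniformly as $B\to\infty$, where $I_0$ is the modified Bessel function. The factors $2\pi I_0(B)$ cancel in the normalizing constant, and we drop them. For large enough constants $B$ and $M$, the unnormalized density of the hubs is
\[
\exp\Big\{M\sum_{uv\in E}e(\vartheta,\theta_u,\theta_v)\pm\eta\gamma M|E|\Big\}.
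\]
Since $e$ is Lipschitz, integrating over the torus, or over a box of side $1/M$, changes the largest exponent by $O(|E|\log M)$. This is at most $\eta\gamma M|E|$ for large $M$. Moreover, $\sum_{uv\in E}\chi(\theta_u,\theta_v)$ is at most the size of the cut defined by $\{v:\sin\theta_v>s_0\}$, with equality when all $\theta_v\in\{0,\theta_0\}$. By \eqref{eq: gadget}, the logarithm of the total mass is therefore
\[
M|E|e_0+\gamma M(\mathrm{mc}\pm3\eta|E|).
\]
Without the skewing factors the maximum is at the origin, and the corresponding logarithm is $M|E|e_1\pm2\eta\gamma M|E|$, where $e_1=(A+2)\kappa+2K+J$. Hence
\[
\log C(\lambdab)=M|E|(e_0-e_1)+\gamma M(\mathrm{mc}\pm5\eta|E|).
\]
All constants are independent of the multigraph, and $d=O(|E|)$. For small $c$, an approximation within $e^{cd}$ thus determines $\mathrm{mc}$ within $7\eta|E|\le14\eta\,\mathrm{mc}$. The same bounds show that the cut $\{v:\sin\theta_v>s_0\}$ of a sample has size at least $\mathrm{mc}-7\eta|E|$, except with probability $e^{-\eta\gamma M|E|}$. For small $\eta$, either kind of algorithm implies $\mathrm{NP}=\mathrm{RP}$ by (F3).
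\end{proof}

\end{document}
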